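\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\T}{\mathrm{T}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\vt}{\vartheta}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Coherent and Calibrated Posteriors for Smooth Implicit Functions:\\
One Auxiliary Parameter and the Price of Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a model parameter solves an optimization sub-problem, the target of inference is the root of an estimating equation, and it need not minimize an expected loss. The usual parametric posteriors for such targets give up the coherent sequential update of the Gibbs posterior. In this article, we show that this update can be kept. Given a twice continuously differentiable estimating function, we construct one continuously differentiable loss in the original parameters and a single auxiliary scalar. Its Gibbs posterior satisfies a Bernstein--von Mises theorem with the sandwich covariance. This holds under every distribution that meets moment, separation and nondegeneracy bounds fixed in advance. The loss, prior and learning rate depend on neither the data nor the sample size. The auxiliary parameter need not be identified, and we prove that this is unavoidable in general. Suppose there are at least two equations and that all small smooth perturbations of the population equations can occur. Then an identified loss with continuous risk on a compact set needs order $\log\log(1/\varepsilon)$ parameters to have asymptotic bias $\varepsilon$. Given a third derivative, this order is attained.
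\end{abstract}

\noindent Keywords: Bernstein--von Mises theorem; Bridged posterior; Elicitation complexity; Estimating equation; Gibbs posterior.

\section{Introduction}

Many statistical models contain a quantity that is defined only through an optimization problem, such as a penalized fit whose tuning parameters are themselves unknown. For independent observations $y_1,\dots,y_n$, the \emph{bridged posterior} of \citet{zeng2024} takes the form
\begin{equation}\label{eq:bridged}
\Pi(\beta\mid y)\propto\pi_0(\beta)\exp\Bigl\{-\sum_{i=1}^n f(\beta,\hat z_\beta;y_i)\Bigr\},\qquad
\hat z_\beta=\arg\min_z\sum_{i=1}^n h(\beta,z;y_i).
\end{equation}
The \emph{gradient-bridged posterior} of \citet{zeng2025} replaces the inner minimization by a kernel on $\|\sum_i\nabla_zh(\beta,z;y_i)\|^2$. In both constructions the observations interact in the exponent.

This sets them apart from the Gibbs posterior \citep{jiang2008},
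\begin{equation}\label{eq:gibbs}
\Pi_n(\eta)\propto\pi_0(\eta)\exp\Bigl\{-\sum_{i=1}^n\ell(\eta,y_i)\Bigr\},
\end{equation}
which includes ordinary Bayesian inference for independent and identically distributed data. Under \eqref{eq:gibbs}, each posterior serves as the prior for the next observation. \citet{bissiri2016} made this property the foundation of generalized Bayesian inference. Following them, we call a posterior \emph{coherent} if it has the form \eqref{eq:gibbs} with a fixed loss and a fixed prior.

\citet{zeng2025} motivate their method by observing that the Gibbs posterior with loss $h$ has the wrong target: it minimizes over $\beta$ and $z$ jointly, whereas \eqref{eq:bridged} minimizes $h$ over $z$ alone. This leaves a basic question. Can some other loss, possibly with a few more parameters, give a coherent posterior with the right target and the right spread?

Two classical obstacles suggest that it cannot. The first concerns the target, which solves a system of estimating equations. A vector of estimating functions is seldom a gradient, even after multiplication by a matrix, because a Hessian must be symmetric \citep{osband1985,dimitriadis2020}. The second concerns the spread. A regular posterior has covariance given by an inverse Hessian, while frequentist coverage calls for the sandwich covariance \citep{kleijn2012}. The standard remedies leave the class \eqref{eq:gibbs}. They use a nonadditive function of the sample moments \citep{chernozhukov2003,schennach2005}, or adjust the posterior after seeing the data \citep{muller2013,syring2019}. A Dirichlet prior on the whole distribution keeps Bayesian updating, but gives up a finite-dimensional parameter \citep{chamberlain2003}.

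We show that one auxiliary scalar removes both obstacles. For a smooth estimating function, and a class of distributions with a uniformly separated and nondegenerate root, we construct a continuously differentiable loss whose risk is minimized only at the root (Theorem~\ref{thm:loss}). The resulting Gibbs posterior is asymptotically normal with the sandwich covariance under every distribution in the class (Theorem~\ref{thm:bvm}).

Its unusual feature is that several values of the auxiliary parameter can tie. We show that ties are forced when there are at least two equations and the class of distributions is rich enough. In that case, a continuous risk with a unique minimizer on a compact set cannot recover the root in any finite dimension, and bias $\varepsilon$ requires order $\log\log(1/\varepsilon)$ parameters (Theorem~\ref{thm:lower}). No convexity or differentiability of the loss is assumed. The order is sharp for estimating functions with three derivatives (Theorem~\ref{thm:upper}). Thus the objection of \citet{zeng2025} extends to all identified Gibbs posteriors of this kind, and it disappears once a nuisance parameter may be unidentified.

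The closest earlier work studies \emph{elicitation complexity}, the number of parameters needed to obtain a functional from a risk minimizer. \citet{frongillo2021} develop this notion and give tight bounds for Bayes risks. \citet{jia2026} uses central moments to show an unbounded gap between identification and elicitation. \citet{fissler2024} handle two-stage functionals with vector-valued scores in lexicographic order, an idea that our Theorem~\ref{thm:upper} imitates with widely separated weights. These works concern exact risk minimizers, and not the shape of a posterior. Our main construction chains together one-step estimators \citep[Section 5.7]{vaart1998}. Its use of corrections at infinitely many scales is in the spirit of \citet{whitney1935} and \citet{alberti1991}.

\section{Method}

\subsection{Implicit functions as roots of estimating equations}

Let $\Theta\subset\bbR^k$ be a closed ball and let $\psi(\theta,y)\in\bbR^k$ be an estimating function. The parameter of interest $\beta$ consists of the leading coordinates of $\theta$, possibly all of them. We write $P\psi(\theta)$ for the expectation over $y\sim P$, and $\|\cdot\|$ for the Euclidean or Frobenius norm.

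\begin{assumption}\label{as:smooth}
On a convex neighborhood of $\Theta$, the map $\psi(\cdot,y)$ is twice continuously differentiable. It and its first two derivatives are bounded in norm by a measurable function $F(y)\ge1$.
\end{assumption}

At a root $\theta_P$ of $P\psi$, put $J_P=P\nabla\psi(\theta_P)$ and $\Sigma_P=P(\psi\psi^\T)(\theta_P)$. Let $V_P$ be the block of the sandwich matrix $J_P^{-1}\Sigma_PJ_P^{-\T}$ that corresponds to $\beta$. For $0<c<1$, let $\cP_c$ be the class of all distributions having a root $\theta_P\in\Theta$, at distance at least $c$ from the boundary, such that
\begin{equation}\label{eq:class}
PF^2\le1/c,\qquad \|P\psi(\theta)\|\ge c\|\theta-\theta_P\|\quad(\theta\in\Theta),\qquad V_P\succeq cI .
\end{equation}
We assume that this nonparametric class is nonempty. The precision matrix we aim for is $H_P=\operatorname{diag}(V_P^{-1},I)$, of size $k\times k$. By \eqref{eq:class}, $c^3I\preceq H_P\preceq c^{-1}I$.

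\begin{example}\label{ex:bridge}
For the model \eqref{eq:bridged}, introduce a multiplier $v$, and set $\theta=(\beta,z,v)$ and
\[
\psi(\theta,y)=\nabla_\theta\bigl\{f(\beta,z;y)+v^\T\nabla_zh(\beta,z;y)\bigr\}.
\]
Suppose $Ph(\beta,\cdot)$ has a unique stationary point $z_P(\beta)$, with positive definite Hessian. By the implicit function theorem, the roots of $P\psi$ correspond to the stationary points of $\beta\mapsto Pf\{\beta,z_P(\beta)\}$. For the empirical distribution, they are the stationary points of the bridged likelihood.

Conversely, any estimating function $\psi(\beta,y)$ arises from \eqref{eq:bridged}. Take $h=\|z-\psi(\beta,y)\|^2/2$ and $f=\|z\|^2/2$. Then $z_P(\beta)=P\psi(\beta)$, and the population target is the root.
\end{example}

\subsection{A loss with one auxiliary parameter}

Let $S=(\nabla\psi,\psi\psi^\T)\in\bbR^{2k^2}$ and $s_P=(J_P,\Sigma_P)$. The matrices $H_P$ and $H_PJ_P^{-1}$ are Lipschitz functions of $s_P$ over $\cP_c$. Extend them to bounded Lipschitz functions $H(s)$ and $A(s)$ on $\bbR^{2k^2}$, with $H(s)$ symmetric. An \emph{anchor} $(\vt_t,s_t)$ is a guess at $(\theta_P,s_P)$. It defines the one-step loss
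\[
q_t(\theta)=(\theta-\vt_t)^\T A(s_t)\psi(\vt_t,y)+\tfrac12(\theta-\vt_t)^\T H(s_t)(\theta-\vt_t).
\]
If the guess is good, then $Pq_t$ has nearly the right minimizer and curvature. The auxiliary parameter will select an infinite sequence of increasingly precise anchors. The difficulty is to make good anchors minimize the risk without disturbing the curvature in $\theta$.

Fix the constants
\[
u=k^2/c,\qquad\kappa=2u+5,\qquad R=12(\kappa/c^3)^{1/2},\qquad N=\lceil5R\rceil,
\]
the alphabet $\mathcal A=\{1,\dots,N\}^k\times\{-N,\dots,N\}^{2k^2}$, and the base $b=2|\mathcal A|-1$. Two small constants $\delta_0,\zeta\in(0,1)$ and a large constant $M$ are chosen in the proof, in that order. The scales are
\[
r_t=\delta_0^2b^{-t},\qquad\delta_t=\delta_02^{-t},\qquad\Delta_t=2^{-t}r_t^2 .
\]
Let $\Phi(y)$ list the values of $\psi(\cdot,y)$ and $S(\cdot,y)$ on a finite $\zeta$-net of $\Theta$. Choose $Q_1,\dots,Q_{N_0}\in\cP_c$ so that the vectors $\mu_j=Q_j\Phi$ form a $\zeta/2$-net of the bounded set $\{P\Phi:P\in\cP_c\}$.

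A digit sequence $a$ consists of $a_0\in\{1,\dots,N_0\}$ and $a_t=(a_t',a_t'')\in\mathcal A$ for $t\ge1$. Together with $\theta$, it determines the anchors as follows. If $a_0=j$, then $\vt_0=\theta_{Q_j}$, and $s_0$ is a point of $\delta_0\bbZ^{2k^2}$ nearest to $s_{Q_j}$. For $t\ge1$,
\[
\vt_t=\text{a point of }r_t(a_t'+N\bbZ^k)\text{ nearest to }\theta,\qquad s_t=s_{t-1}+\delta_ta_t''.
\]
Only a residue modulo $N$ is stored for $\vt_t$, because $\theta$ supplies the rest. This is why one scalar will suffice.

Let $\chi:\bbR^k\to[0,1]$ be smooth, equal to one for $\|x\|\le R$ and to zero for $\|x\|\ge2R$. Put $\gamma_t=\prod_{j=0}^t\chi\{(\theta-\vt_j)/r_j\}$, and define
\begin{align}
\ell(\theta,a,y)&=M\Bigl[\|\mu_{a_0}\|^2-2\mu_{a_0}^\T\Phi(y)+1-\chi\{2(\theta-\vt_0)/r_0\}\Bigr]+q_0(\theta)+\sum_{t\ge1}\gamma_td_t,\label{eq:loss}\\
d_t&=\bigl\{q_{t-1}(\vt_t)+q_t(\theta)-q_{t-1}(\theta)\bigr\}+2^{-t}q_{t-1}(\vt_t)\notag\\
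&\qquad+\frac{\Delta_t}{\delta_t^2}\bigl\langle s_t-s_{t-1},\,s_t+s_{t-1}-2S(\vt_{t-1},y)\bigr\rangle-\kappa\Delta_t.\label{eq:dt}
\end{align}
Terms with $\gamma_t=0$ are read as zero. The braces in \eqref{eq:dt} pass from one anchor to the next. The following two terms score $\vt_t$ and $s_t$, and the last rewards reaching level $t$.

It remains to encode $a$ by a scalar $\omega$. Divide $[0,1]$ into $2N_0-1$ equal closed intervals and label the odd-numbered ones by the values of $a_0$. Divide each labeled interval into $b$ equal parts, label the odd-numbered ones by $a_1$, and continue. This identifies the digit sequences with the points of a Cantor set. On a gap with endpoints $a$ and $\tilde a$, at relative position $x\in(0,1)$, let
\[
\ell(\theta,\omega,y)=(1-3x^2+2x^3)\,\ell(\theta,a,y)+(3x^2-2x^3)\,\ell(\theta,\tilde a,y).
\]
Write $\cE_P(\theta,\omega)=P\ell(\theta,\omega)-\min_{\Theta\times[0,1]}P\ell$ for the excess risk.

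\begin{theorem}\label{thm:loss}
Under Assumption~\ref{as:smooth}, for each $c\in(0,1)$ one can choose $\delta_0,\zeta,M$ so that the following holds for some $C<\infty$ and $\alpha\in(1/2,1)$. The loss $\ell(\cdot,\cdot,y)$ is continuously differentiable on $\Theta\times[0,1]$, and it and its gradient are bounded by $CF(y)^2$. For all $P\in\cP_c$ and all $(\theta,\omega)$,
\begin{equation}\label{eq:main}
\|\theta-\theta_P\|^2\le C\,\cE_P(\theta,\omega),\qquad
\bigl\|\nabla_\theta\cE_P(\theta,\omega)-H_P(\theta-\theta_P)\bigr\|\le C\,\cE_P(\theta,\omega)^\alpha .
\end{equation}
In particular, every minimizer of the risk has $\theta=\theta_P$.
\end{theorem}

The first inequality gives the right target. Since $\alpha>1/2$, the second gives the right curvature at every nearly optimal $\omega$.

\begin{remark}
Without regularity, counting parameters is meaningless, since one real number can encode a whole distribution \citep{frongillo2021}. The gradient bound excludes this. Our losses have covering numbers $O(\epsilon^{-k-1})$ in $L_1(P)$, as an ordinary model with $k+1$ parameters does.
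\end{remark}

\section{Asymptotic Theory}

Theorem~\ref{thm:loss} is deterministic, so it can be applied to the empirical distribution $P_n$. Write $\hat\theta_n$ for the root of $P_n\psi$ and $\hat\beta_n$ for its leading coordinates.

\begin{theorem}\label{thm:bvm}
Under Assumption~\ref{as:smooth}, let $\ell$ be the loss of Theorem~\ref{thm:loss} for the class $\cP_{c/2}$. Let $\pi_0$ be any positive continuous density on $\Theta\times[0,1]$, and let $\Pi_n$ be the Gibbs posterior \eqref{eq:gibbs} for $\eta=(\theta,\omega)$. If the observations are independent draws from any $P\in\cP_c$, then almost surely $\hat\theta_n$ exists and is unique for large $n$, and
\[
d_{\mathrm{TV}}\Bigl[\Pi_n\bigl\{\sqrt n(\beta-\hat\beta_n)\in\cdot\,\bigr\},\ \mathcal N(0,V_P)\Bigr]\longrightarrow0 .
\]
\end{theorem}

The estimator satisfies $\sqrt n(\hat\beta_n-\beta_P)\to\mathcal N(0,V_P)$ in distribution \citep[Theorem 5.21]{vaart1998}. Hence equal-tailed credible intervals for nonzero linear functions of $\beta$ have asymptotically nominal coverage. In Example~\ref{ex:bridge}, the posterior is centered at the stationary point of the bridged likelihood, whether or not that likelihood is correctly specified.

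\begin{remark}
The theorem has content even when $\psi$ is already a gradient, as in misspecified logistic regression. A scalar learning rate cannot in general turn an inverse Hessian into a sandwich matrix. Here the whole matrix is matched by one fixed loss, simultaneously for all $P\in\cP_c$.
\end{remark}

\section{The Price of Identifiability}

We now ask whether a more conventional loss could have the same target. Consider any loss $\ell(\eta,y)$ on a compact set $E\subset\bbR^K$ whose risk $\eta\mapsto P\ell(\eta)$ is finite and continuous for each $P\in\cP_c$. We say that it has \emph{bias at most} $\varepsilon$ if there is a map $\Gamma:E\to\bbR^k$ such that
\[
\|\Gamma(\eta)-\theta_P\|\le\varepsilon\quad\text{for all }P\in\cP_c\text{ and all }\eta\in\arg\min_E P\ell .
\]
It is \emph{identified} if the minimizer is unique for each $P\in\cP_c$. Under the usual consistency conditions, $\varepsilon$ bounds the error of the point at which the posterior of $\Gamma(\eta)$ eventually concentrates.

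A lower bound needs a condition on $\psi$, since some roots, such as means, do minimize a risk. Let $C^p$ be the Banach space of $p$ times continuously differentiable maps $\Theta\to\bbR^k$, normed by the largest supremum norm of the derivatives of orders $0,\dots,p$.

\begin{assumption}\label{as:rich}
For some integer $p\ge2$, there are a ball $\cM\subset C^p$ and an affine map $m\mapsto P_m$ from $\cM$ to $\cP_c$ with $P_m\psi=m$ on $\Theta$.
\end{assumption}

\begin{example}\label{ex:rich}
Let $\Theta$ be the unit ball, $\beta=\theta$, and $\psi(\theta,y)=\theta+w\cos(x^\T\theta-\phi)$. Here $y=(w,x,\phi)$, where $w$ is a signed coordinate vector, $x\in\bbZ^k$ and $\phi\in\{0,\pi/2\}$. A multiple of $(1+\|x\|)^3$ bounds $\psi$ and its first three derivatives.

Take $p=k+7$. Apply a bounded linear extension operator to make $m(\theta)-\theta$ periodic. Its Fourier series is $\sum_{x,\phi}\hat m_{x,\phi}\cos(x^\T\theta-\phi)$, with $\|\hat m_{x,\phi}\|\le C\|m-\mathrm{id}\|(1+\|x\|)^{-p}$. Let $\pi_{x,\phi}\propto(1+\|x\|)^{-p}$ be probabilities, and let $P_m$ give mass $\pi_{x,\phi}/(2k)+w^\T\hat m_{x,\phi}/2$ to $(w,x,\phi)$. For $m$ near the identity, $P_m$ is a distribution with $P_m\psi=m$ and bounded $P_mF^2$. Its Jacobian is near $I$ throughout $\Theta$, and its $\Sigma$ is near $I/(2k)$. Both assumptions therefore hold for small $c$. By Example~\ref{ex:bridge}, this is a bridged model with a quadratic sub-problem.
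\end{example}

\begin{theorem}\label{thm:lower}
Let $k\ge2$ and let Assumptions~\ref{as:smooth} and~\ref{as:rich} hold. There are $c_1,\varepsilon_1>0$ such that every loss as above, with bias at most $\varepsilon\in(0,\varepsilon_1)$, has the following properties.
\begin{enumerate}
\item[(i)] If it is identified, then $K\ge c_1\log\log(1/\varepsilon)$.
\item[(ii)] If each risk is Lipschitz and has at most $n_0$ minimizers, then $n_0(K+1)\ge c_1\log\log(1/\varepsilon)$.
\end{enumerate}
\end{theorem}

Letting $\varepsilon\to0$ gives two consequences under these assumptions. No loss in $\theta$ alone has a continuous risk that is always uniquely minimized at $\theta_P$, so the auxiliary parameter in Theorem~\ref{thm:loss} is needed. Moreover, the number of tied values of that parameter must be unbounded as $P$ varies. Part (i) also rules out tuning: in a fixed dimension, no sequence of identified losses, with whatever penalty weights, has bias tending to zero.

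\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:smooth} hold, with continuous third derivatives also bounded by $F$. There is $C<\infty$ such that, for all small $\varepsilon>0$, some loss has a strictly convex risk for each $P\in\cP_c$, bias at most $\varepsilon$, and dimension $K\le C\log\log(1/\varepsilon)$.
\end{theorem}

In Example~\ref{ex:rich} with $k\ge2$, an identified Gibbs posterior therefore needs exactly order $\log\log n$ parameters to bring its asymptotic bias below the sampling error $n^{-1/2}$.

The proof of Theorem~\ref{thm:lower} studies the minimal risk as a concave function of $m$. We show that, unless it is affine, it must bend along some perturbation of $m$ that vanishes near the root. Such a perturbation uses up one dimension of $\eta$ without moving the target. The argument can then be repeated in a ball whose radius is a fixed power of the previous radius, which gives the iterated logarithm.

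\section{Discussion}

For smooth implicit functions with a well separated, nondegenerate solution, coherent updating is compatible with a finite-dimensional parameter and with asymptotically correct coverage. In the rich problems of Assumption~\ref{as:rich} with $k\ge2$, what must be given up is the identifiability of a nuisance parameter.

Theorems~\ref{thm:loss} and~\ref{thm:bvm} are existence results. Their constants are very large, the normal approximation may be slow, and we make no claim that the posterior is easy to sample. The loss is not normalized to be a sampling model, and we have kept the dimension fixed and the root in the interior. It would be useful to know whether a practical loss shares these properties, and whether a twice continuously differentiable loss can have them with a single auxiliary parameter.

\appendix
\section{Proofs}

Constants $C$ may change from line to line and never depend on $P$.

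\begin{proof}[Proof of Theorem~\ref{thm:loss}]
\emph{Step 1: smoothness.} Where $\gamma_t>0$, we have
\[
\|\theta-\vt_t\|\le2Rr_t,\qquad\|\vt_t-\vt_{t-1}\|\le4Rr_{t-1},\qquad\|s_t-s_{t-1}\|\le C\delta_t .
\]
For small $\delta_0$, these anchors lie in the domain of $\psi$. Since $N>4R$, they are locally constant in $\theta$ near the support of $\gamma_t$, and $\gamma_t$ is smooth with $\|\nabla\gamma_t\|\le C/r_t$. The braces in \eqref{eq:dt} vanish at $\theta=\vt_t$ and have gradient $O(2^{-t}F)$. The other terms are locally constant and are $O(2^{-t}r_tF^2)$. Hence
\[
|\gamma_td_t|\le C(2b)^{-t}F^2,\qquad\|\nabla_\theta(\gamma_td_t)\|\le C2^{-t}F^2 .
\]
Thus $\ell$ and $\nabla_\theta\ell$ are continuous in $(\theta,\omega)$ and bounded by $CF^2$.

Two digit sequences that first differ at level $t$ are at least $b^{-t}/C$ apart, and their losses differ by at most $C(2b)^{-t}F^2$. So $\ell$ is Lipschitz in $\omega$. On a gap of level $t$, the derivative $\partial_\omega\ell$ is $O(2^{-t}F^2)$ and vanishes at both ends. Extended by zero to the Cantor set, which is Lebesgue null, it is jointly continuous. Therefore $\ell$ is continuously differentiable.

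\emph{Step 2: the risk of one level.} In Steps 2 and 3, $C$ does not depend on $\delta_0$, $\zeta$ or $M$. Fix $P\in\cP_c$ and put
\[
m=P\psi,\qquad D(x)=\tfrac12(x-\theta_P)^\T H_P(x-\theta_P),\qquad U_t=\frac{D(\vt_t)}{r_t^2}+\frac{\|s_t-s_P\|^2}{\delta_t^2}.
\]
By the choice of $R$,
\begin{equation}\label{eq:R}
D(x)\le4\kappa r_t^2\quad\Longrightarrow\quad\|x-\theta_P\|<Rr_t/4 .
\end{equation}
Write $A_t=A(s_t)$, $H_t=H(s_t)$, $A_P=H_PJ_P^{-1}$, and $Pq_t(x)=D(x)-D(\vt_t)+e_t(x)$. Then $e_t(\vt_t)=0$ and
\[
\nabla e_t(x)=(A_t-A_P)m(\vt_t)+A_P\{m(\vt_t)-J_P(\vt_t-\theta_P)\}+(H_t-H_P)(x-\vt_t).
\]
We have $\|\vt_t-\theta_P\|\le Cr_tU_t^{1/2}$, $\|s_t-s_P\|\le\delta_tU_t^{1/2}$ and $r_t\le\delta_0\delta_t$. So, for $\|x-\vt_t\|\le4Rr_t$,
\begin{equation}\label{eq:e}
\|\nabla e_t(x)\|\le C\delta_tr_t(1+U_t),\qquad|e_t(x)|\le C\delta_0\Delta_t(1+U_t).
\end{equation}
The terms in $D$ cancel in the expectation of the braces in \eqref{eq:dt}. Replacing $PS(\vt_{t-1})$ by $s_P$ changes $Pd_t$ by at most $C\Delta_t\delta_t^{-1}r_{t-1}U_{t-1}^{1/2}$. Consequently, where $\gamma_t>0$,
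\begin{equation}\label{eq:Pd}
Pd_t=\Delta_t(U_t-\kappa)-X_{t-1}+\epsilon_t,\qquad|\epsilon_t|\le C\delta_0\sum_{j=t-1}^t\Delta_j(1+U_j),
\end{equation}
with
\[
X_{t-1}=2^{-t}D(\vt_{t-1})+\Delta_t\delta_t^{-2}\|s_{t-1}-s_P\|^2\in[0,\Delta_{t-1}U_{t-1}/2].
\]

\emph{Step 3: small excess risk forces accurate anchors.} Call level $t$ \emph{accurate} if $\gamma_t=1$ and $U_t\le4\kappa$. We claim that, for $T\ge1$,
\begin{equation}\label{eq:claim}
\cE_P(\theta,a)\le\Delta_T\quad\Longrightarrow\quad\text{levels }0,\dots,T\text{ are accurate and }D(\theta)\le\kappa\Delta_T .
\end{equation}
We give the inductive step first, since it fixes $\delta_0$. Let $1\le t\le T$ and suppose the levels below $t$ are accurate. The terms $q_j(\theta)$ telescope, so
\[
P\ell(\theta,a)=Z+M[1-\chi\{2(\theta-\vt_0)/r_0\}]+D(\theta)+e_{t-1}(\theta)+\sum_{j\ge t}\gamma_jPd_j,
\]
where $Z$ depends only on $a_0$ and the anchors below level $t$. The $\gamma_j$ are nonincreasing and $\Delta_{j-1}=2b^2\Delta_j$. By \eqref{eq:e} and \eqref{eq:Pd}, we can fix $\delta_0$ so small that
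\[
|e_{t-1}(\theta)|+\sum_{j\ge t}\gamma_j|\epsilon_j|\le\Delta_t+\frac14\sum_{j\ge t}\gamma_j\Delta_jU_j .
\]
The last series converges, as its terms are $O(2^{-j})$. Using $\gamma_{j+1}X_j\le\gamma_j\Delta_jU_j/2$ and $\kappa\sum_{j>t}\Delta_j\le\Delta_t$, we obtain
\begin{equation}\label{eq:low}
P\ell(\theta,a)\ge Z-X_{t-1}+D(\theta)+\Delta_t\{\gamma_t(U_t/4-\kappa)-2\}.
\end{equation}

For comparison, replace $\theta$ by $\theta_P$ and keep $a_0,\dots,a_{t-1}$. By \eqref{eq:R}, the anchors below level $t$ are unchanged, their cutoffs equal one, and $\chi\{2(\theta_P-\vt_0)/r_0\}=1$. For $j\ge t$, choose the digits so that $\vt_j$ and $s_j$ are points of $r_j\bbZ^k$ and $\delta_j\bbZ^{2k^2}$ nearest to $\theta_P$ and $s_P$. These digits are available because $N\ge4\kappa^{1/2}+1$. Then $U_j\le u$ and $\gamma_j=1$ for all $j\ge t$, and the same estimates give
\[
\min P\ell\le Z-X_{t-1}+\Delta_t(1+2u-\kappa).
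\]
Subtract this from \eqref{eq:low}. Since $\cE_P\le\Delta_t$ and $\kappa=2u+5$,
\[
D(\theta)/\Delta_t+\gamma_tU_t/4+(1-\gamma_t)\kappa\le\kappa-1 .
\]
Hence $U_t<4\kappa$ and $D(\theta)\le\kappa\Delta_t$. By \eqref{eq:R}, $\|\theta-\vt_t\|<Rr_t/2$, so $\gamma_t=1$.

It remains to treat level $0$. If $\|\mu_j-P\Phi\|\le\zeta$, then the expectations of $\psi$ and $S$ under $Q_j$ and $P$ differ by at most $C\zeta$ on $\Theta$. By \eqref{eq:class}, $\|\theta_{Q_j}-\theta_P\|+\|s_{Q_j}-s_P\|\le C\zeta$. Fix $\zeta$ so small that this implies $U_0\le4\kappa$ for $a_0=j$. Up to an additive constant, the risk equals
\[
M\bigl[\|\mu_{a_0}-P\Phi\|^2+1-\chi\{2(\theta-\vt_0)/r_0\}\bigr]
\]
plus terms bounded independently of $M$. Some $(\theta,a)$ makes the bracket at most $\zeta^2/4$. For large $M$, the bracket is therefore below $\zeta^2$ whenever $\cE_P\le\Delta_1$. This gives $U_0\le4\kappa$ and $\|\theta-\vt_0\|<Rr_0$, so level $0$ is accurate. The claim follows.

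\emph{Step 4: the two inequalities.} Let $\cE_P(\theta,a)\le\Delta_T$. By \eqref{eq:R} and \eqref{eq:claim}, all cutoffs up to level $T$ equal one near $\theta$. Thus
\[
\nabla_\theta\cE_P-\nabla D=\nabla e_T+\sum_{t>T}\nabla_\theta(\gamma_tPd_t),\qquad\|\nabla e_T\|\le C2^{-T}r_T .
\]
Consider $t>T$ with $\gamma_t>0$; the other terms have zero gradient. The points $\vt_{t-1},\vt_t$ are within $Cr_T$ of $\theta_P$, and $s_{t-1},s_t$ are within $C\delta_T$ of $s_P$. Let $\bar J=J_P+O(r_T)$ be the average of $\nabla m$ between $\vt_{t-1}$ and $\vt_t$. For $\|x-\vt_t\|\le2Rr_t$,
\begin{align*}
\nabla P(q_t-q_{t-1})(x)&=(A_t-A_{t-1})m(\vt_t)+(A_{t-1}\bar J-H_{t-1})(\vt_t-\vt_{t-1})\\
&\qquad+(H_t-H_{t-1})(x-\vt_t)=O(\delta_tr_T+\delta_Tr_t)=O(2^{-t}r_T).
\end{align*}
The expectations of the last three terms of \eqref{eq:dt} are $O(2^{-t}r_tr_T)$, $O(r_t^2\delta_T)$ and $O(2^{-t}r_t^2)$. So $|Pd_t|\le C2^{-t}r_tr_T$ and $\|\nabla_\theta(\gamma_tPd_t)\|\le C2^{-t}r_T$. Summing over $t$ gives
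\[
\|\nabla_\theta\cE_P-\nabla D\|\le C(2b)^{-T}\le C\Delta_T^\alpha,\qquad\alpha=\frac{\log(2b)}{\log(2b^2)}\in(1/2,1).
\]
Take the largest $T$ with $\cE_P\le\Delta_T$, or let $T\to\infty$ if $\cE_P=0$. Together with \eqref{eq:claim}, this proves \eqref{eq:main} when $\cE_P\le\Delta_1$. When $\cE_P>\Delta_1$, it holds by boundedness.

Finally, on a gap, $\cE_P$ is a convex combination of its values at the two endpoints, with weights free of $\theta$. Both inequalities carry over, the second by concavity of $x\mapsto x^\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bvm}]
Almost surely $P_nF^2\to PF^2$, and $P_n\psi$ and $P_nS$ converge uniformly on $\Theta$. By the inverse function theorem, $P_n\psi$ eventually has a root $\hat\theta_n\to\theta_P$. The bound $\|P_n\psi(\theta)\|\ge(c/2)\|\theta-\hat\theta_n\|$ follows near $\theta_P$ from convergence of the Jacobians, and elsewhere from \eqref{eq:class}. Hence eventually $P_n\in\cP_{c/2}$, and $H_{P_n}\to H_P$.

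Put $\cE=\cE_{P_n}$ and $D(\theta)=(\theta-\hat\theta_n)^\T H_{P_n}(\theta-\hat\theta_n)/2$. The posterior is proportional to $\pi_0e^{-n\cE}$. Since $\cE$ is uniformly Lipschitz with minimum zero, the normalizing constant is at least $n^{-k-1}/C$. With $\epsilon_n=(k+2)n^{-1}\log n$, the set $\{\cE>\epsilon_n\}$ thus has posterior mass $O(1/n)$.

By \eqref{eq:main}, $\{\cE\le\epsilon_n\}\subset B_n\times\Omega_n$. Here $B_n$ is a ball of radius $C\epsilon_n^{1/2}$ about $\hat\theta_n$, and $\Omega_n$ is the projection of $\{\cE\le\epsilon_n\}$ on the $\omega$-axis. Also by \eqref{eq:main}, $\|\nabla_\theta\cE\|\le C\cE^{1/2}$, so $\cE^{1/2}$ is Lipschitz in $\theta$. Hence $\cE\le C\epsilon_n$ throughout $B_n\times\Omega_n$.

For each $\omega\in\Omega_n$, the second inequality in \eqref{eq:main} now bounds the oscillation of $n\{\cE(\cdot,\omega)-D\}$ over $B_n$ by $Cn\epsilon_n^{\alpha+1/2}\to0$. The oscillation of $\log\pi_0(\cdot,\omega)$ also tends to zero uniformly. So, given $\omega\in\Omega_n$ and $\theta\in B_n$, the posterior of $\theta$ is uniformly close in total variation to $\mathcal N(\hat\theta_n,H_{P_n}^{-1}/n)$ conditioned on $B_n$. That normal law gives $B_n$ mass tending to one. Averaging over $\omega$ and taking the $\beta$-marginal proves the theorem.
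\end{proof}

We turn to the lower bound. Symbols introduced from here on are unrelated to those of Section 2.2. Write $B(m,\rho)$ for a closed ball in $C^p$, and let $\cM=B(m_0,\rho_0)$. Let $\theta_m$ be the root of $m$ and $J_m$ the Jacobian there. After multiplying every $m$ by a fixed matrix, we may assume that $J_{m_0}=I$. We may also take $\rho_0$ as small as we wish. By \eqref{eq:class} and the implicit function theorem, $\theta_m$ and $J_m$ are Lipschitz on $\cM$, and
\begin{equation}\label{eq:facts}
C^{-1}\|\theta-\theta_m\|\le\|m(\theta)\|\le C\|\theta-\theta_m\|,\qquad\mathrm d\theta_m(a)=-J_m^{-1}a(\theta_m).
\end{equation}
Call $e\in C^p$ \emph{$\tau$-remote at $m$} if it vanishes within distance $\tau$ of $\theta_m$. The first lemma shows that control of a convex function along remote directions gives control in all directions.

\begin{lemma}\label{lem:sweep}
There is $A_1\ge1$ such that the following holds for all small $\lambda$, with $\tau=\lambda^{A_1}$ and $L=\lfloor\lambda^{-A_1}\rfloor$. Let $G$ be bounded and convex on $B(m_*,3\lambda^{1/2})\subset\cM$, and let $\phi$ be nondecreasing with $\phi(t)\ge t$. Suppose that
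\[
G(m+e)\le\phi\bigl(\sup\nolimits_{B(m,\tau)}G\bigr)
\]
whenever $\|m-m_*\|\le\lambda^{1/2}$, $\|e\|\le\lambda^{1/2}$ and $e$ is $\tau$-remote at $m$. Then, with $\phi^L$ the $L$-fold composition,
\[
\sup\nolimits_{B(m_*,\lambda)}G\le\phi^L\bigl(\sup\nolimits_{B(m_*,\lambda/2)}G\bigr).
\]
\end{lemma}

\begin{proof}
Fix $a$ with $\|a\|\le\lambda$. Since $k\ge2$, there is a unit vector $\nu$ orthogonal to $\mathrm d\theta_{m_*}(a)$. Put $\xi(m)=\nu^\T\theta_m$, and let $v$ be the constant function $-J_{m_*}\nu$. Then $\|v\|\le2$ and $\mathrm d\xi_{m_*}(v)=1$. Define
\[
e_j[\xi](\theta)=(\nu^\T\theta-\xi)^ja(\theta)/j!,
\]
so that $\|e_j[\xi]\|\le C\lambda$ for bounded $\xi$, and $\partial_\xi e_{j+1}=-e_j$. Let $w_0=\lambda/2$ and $w_{j+1}=w_j^4$. For $j=p+1,p,\dots,0$, we prove that
\begin{equation}\label{eq:Sj}
G\bigl(m\pm e_j[\xi(m)]\bigr)\le\phi^{L_j}\bigl(\sup\nolimits_{B(m,w_j)}G\bigr)\quad\text{if }\|m-m_*\|\le C_1j\lambda .
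\end{equation}
Here $C_1$ is a constant and $L_j$ is at most a fixed power of $1/\lambda$. The case $j=0$ gives the lemma, for $A_1$ large enough.

For $j=p+1$, let $e=e_{p+1}[\xi(m)]$. Multiply it by a smooth cutoff in $\nu^\T\theta-\xi(m)$ that equals one on $[-\tau,\tau]$ and zero outside $[-2\tau,2\tau]$. The product $e'$ has norm at most $C\lambda\tau$. The function $m\pm e'$ has root $\theta_m$, and $e-e'$ is $\tau$-remote there. So \eqref{eq:Sj} holds with $L_{p+1}=1$, provided $2\tau\le w_{p+1}$.

Now assume \eqref{eq:Sj} for $j+1$. Fix $m$ and a sign $\varsigma$, and put $e=\varsigma e_j[\xi(m)]$, $w=w_j$, $N=\lceil1024/w^2\rceil$ and $d=4/N$. For $0\le i\le N$, define the convex sets
\[
\cK_i=\bigl\{m+te+xv+s:\ t\ge0,\ \ t+(8x/w)^2\le i/N,\ \ \|s\|\le(1-i/N)w/2\bigr\}.
\]
They lie in $B(m,C_1\lambda)$ for a suitable $C_1$. At every point $m'$ of these sets,
\begin{equation}\label{eq:small}
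\mathrm d\xi_{m'}(v)=1+O(\lambda),\qquad|\mathrm d\xi_{m'}(e)|\le C\lambda w,\qquad\bigl\|\varsigma e_j[\xi(m')]-e\bigr\|\le C\lambda w .
\end{equation}
Indeed, if $j\ge1$, then $e(\theta_m)=0$, so $m+te$ has root $\theta_m$ and $\|\theta_{m'}-\theta_m\|\le Cw$. If $j=0$, then $e_0$ does not depend on $\xi$, and $\mathrm d\xi_{m_*}(a)=0$ gives $|\mathrm d\xi_{m'}(e)|\le C\lambda^2$.

We show by induction on $i$ that $G\le M_i:=\phi^{iL_{j+1}}(\sup_{B(m,w)}G)$ on $\cK_i$. Points with $t\le w$ lie in $B(m,w)$, and this covers $\cK_0$. Let $\tilde m\in\cK_{i+1}$ have coordinates $(t,x,s)$ with $t>w$. For any $s_1$ with $\|s_1\|\le w/(4N)$, put
\[
m'=\tilde m+s_1-\tfrac d2e,\qquad m_\pm=m'\pm d\,(v-128xw^{-2}e).
\]
In passing from $\tilde m$ to $m_\pm$, the quantity $t+(8x/w)^2$ changes by $-d/2+64d^2/w^2\le-1/N$. The coordinate $t$ stays positive, since $128|x|w^{-2}\le16/w$. As $w^4\le w/(4N)$, we get $B(m_\pm,w_{j+1})\subset\cK_i$.

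Write $\xi_\pm=\xi(m_\pm)$. By \eqref{eq:Sj} for $j+1$, we have $G\le M_{i+1}$ at both $m_+-\varsigma e_{j+1}[\xi_+]$ and $m_-+\varsigma e_{j+1}[\xi_-]$. The same bound holds at their midpoint,
\[
m'+\frac12\int_{\xi_-}^{\xi_+}\varsigma e_j[\xi]\,\mathrm d\xi=m'+\bar d\,(e+e'').
\]
By \eqref{eq:small}, $\bar d=(\xi_+-\xi_-)/2\ge d/2$ and $\|e''\|\le C\lambda w$. Also $G(m')\le M_i\le M_{i+1}$. Convexity gives $G(\tilde m+s_1+s_2)\le M_{i+1}$, where $s_2=de''/2$ has norm at most $w/(4N)$.

We remove $s_1+s_2$ by the cancellation principle of \citet{radstrom1952}. If $\mu$ is a subgradient of $G$ at $\tilde m$, then
\[
G(\tilde m)\le M_{i+1}-\mu(s_1)+\|\mu\|w/(4N).
\]
Optimizing over $s_1$ gives $G(\tilde m)\le M_{i+1}$. Finally $m+e\in\cK_N$, which proves \eqref{eq:Sj} with $L_j=NL_{j+1}$.
\end{proof}

Write $G[m;e]=G(m+e)+G(m-e)-2G(m)$ for a second difference.

\begin{lemma}\label{lem:bend}
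There is $A\ge1$ such that the following holds for all small $\rho$, with $\delta=\rho^A$. Let $G$ be bounded and convex on $B(\bar m,\rho)\subset\cM$, and not affine on $B(\bar m,\rho/8)$. Then there are $m\in B(\bar m,\rho/2)$ and $e$, $\delta$-remote at $m$, with $\|e\|\le\rho/8$ and
\[
G[m;e]>4\sup\nolimits_{\|s\|\le\delta}G[m;s].
\]
\end{lemma}

\begin{proof}
Suppose not. All exponents below are independent of $A$, which is chosen last. Subtract a supporting affine function, so that $G\ge0=G(\bar m)$. Put $W(R)=\sup_{B(\bar m,R)}G$, which is positive for $R\ge\rho/8$.

\emph{Step 1: a radius of slow growth.} For $m$ and $e$ as in the statement,
\[
G(m+e)\le G[m;e]+2G(m)\le8\sup\nolimits_{B(m,\delta)}G .
\]
Apply Lemma~\ref{lem:sweep} at each $m_*\in B(\bar m,\rho/4)$, with $\lambda=\rho^3$ and $\phi(t)=\max(t,8t)$. This gives $W(\rho/4+\rho^3)\le8^LW(\rho/4+\rho^3/2)$. Cut the interval between these two radii into $3L$ equal parts. On one of them, $W$ at most doubles. So there are $R\ge\rho/4$ and $\sigma=\rho^{A_2}$, with $A_2>1$ fixed, such that $R+\sigma\le\rho/2$ and $W(R+\sigma)\le2W(R)$. Rescale $G$ so that $W(R)=1$.

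\emph{Step 2: slopes in remote directions agree.} Fix $m_*\in B(\bar m,R)$. Since $0\le G\le2$ on $B(m_*,\sigma)$, it is $(C/\sigma)$-Lipschitz on $B(m_*,3\sigma/4)$. By our supposition,
\begin{equation}\label{eq:flat}
G[m;e]\le C\delta/\sigma\quad\text{if }\|m-m_*\|\le\sigma/4,\ \|e\|\le\sigma/4\text{ and }e\text{ is }\delta\text{-remote at }m.
\end{equation}
Now set $\lambda=\sigma^3$, $\tau=\lambda^{A_1}$ and $B_*=B(m_*,\lambda^{1/2})$. Take a smooth partition of unity $(\chi_i)$ on $\Theta$ with $O(\tau^{-2k})$ members. Each $\chi_i$ is supported within $\tau^2$ of a point $x_i\in\Theta$ and satisfies $\|\chi_ie\|\le C\tau^{-2p}\|e\|$. Let
\[
\mathcal O_i=\{m\in B(m_*,\sigma/4):\|m(x_i)\|\ge\tau^{3/2}\}.
\]
By \eqref{eq:facts}, any function supported within $\tau^2$ of $x_i$ is $\delta$-remote at every $m\in\mathcal O_i$. Conversely, if $e$ is $\tau$-remote at $m\in B_*$ and $\chi_ie\ne0$, then $m\in\mathcal O_i$.

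Any $m,m'\in\mathcal O_i\cap B_*$ can be joined within $\mathcal O_i$ by at most four segments. If $\|m_*(x_i)\|\ge2\lambda^{1/2}$, one segment suffices. Otherwise, let $\nu,\nu'$ be the unit vectors along $m(x_i),m'(x_i)$. Since $k\ge2$, some unit vector $\nu''$ makes a non-obtuse angle with both. Use the path with vertices
\[
m,\quad m+\sigma\nu/8,\quad m_*+\sigma\nu''/8,\quad m'+\sigma\nu'/8,\quad m'.
\]

Let $e$ be supported within $\tau^2$ of $x_i$, with $\|e\|=\sigma/4$, and put $q(m)=G(m+e)-G(m)$. For $m\pm s\in\mathcal O_i$, combine $2G(m)\le G(m+s\pm e)+G(m-s\mp e)$ with \eqref{eq:flat}. This gives
\[
|q(m+s)-q(m-s)|\le G[m;s]+C\delta/\sigma .
\]
Cut each segment of the path into $N=\lceil\delta^{-1/2}\rceil$ equal pieces. The second differences $G[m;s]$ of the pieces sum to at most $C/N$, because the slope along a segment is monotone and bounded by $C/\sigma$. Hence $q$ varies by at most $C\delta^{1/2}/\sigma$ on $\mathcal O_i\cap B_*$.

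Choose a subgradient $\mu_m$ at each $m$. For any direction $e$, we have $0\le G(m+e)-G(m)-\mu_m(e)\le G[m;e]$. So, for all $e$ supported within $\tau^2$ of $x_i$ and all $m,m'\in\mathcal O_i\cap B_*$,
\[
|\mu_m(e)-\mu_{m'}(e)|\le C\delta^{1/2}\sigma^{-2}\|e\|.
\]
Pick $m_i\in\mathcal O_i\cap B_*$, for instance $m_*$ plus a suitable constant. Define the bounded linear functional $\Lambda(e)=\sum_i\mu_{m_i}(\chi_ie)$. If $m\in B_*$, $\|e\|\le\lambda^{1/2}$ and $e$ is $\tau$-remote at $m$, then summing over $i$ gives
\[
G(m+e)-G(m)\le\mu_m(e)+C\delta/\sigma\le\Lambda(e)+\rho^{-C}\delta^{1/2}.
\]

\emph{Step 3: a contradiction.} Apply Lemma~\ref{lem:sweep} to $\tilde G=G-\Lambda$ with $\phi(t)=t+\rho^{-C}\delta^{1/2}$. Together with convexity, it gives
\[
\sup_{B(m_*,\lambda)}\tilde G\le\sup_{B(m_*,\lambda/2)}\tilde G+\rho^{-C}\delta^{1/2}\le\frac12\tilde G(m_*)+\frac12\sup_{B(m_*,\lambda)}\tilde G+\rho^{-C}\delta^{1/2}.
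\]
Thus $G[m_*;s]\le\rho^{-C}\delta^{1/2}$ for all $m_*\in B(\bar m,R)$ and $\|s\|\le\lambda$. For $\|a\|\le R$ and $N=\lceil1/\lambda\rceil$,
\[
G(\bar m+a)\le G[\bar m;a]=\sum_{|i|<N}(N-|i|)\,G[\bar m+ia/N;\,a/N]\le\rho^{-C}\delta^{1/2}.
\]
So $1=W(R)\le\rho^{A/2-C}$, which is false for large $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $G_0(m)=-\min_\eta P_m\ell(\eta)$, a convex function on $\cM$. Since $P_m+P_{2m_0-m}=2P_{m_0}$, we have $P_m\le2P_{m_0}$. Each affine function $m\mapsto P_m\ell(\eta)$ is therefore bounded. For fixed $m$, the risk is bounded on $E$, so $G_0$ is bounded by the uniform boundedness principle.

If $G_0$ is affine on a segment, then a risk minimizer at the midpoint also minimizes the risk at both ends. The roots at the two ends then differ by at most $2\varepsilon$.

\emph{Removing one direction.} Suppose $G_t$ is bounded and convex on $B(m_t,\rho_t)$, and not affine on $B(m_t,\rho_t/8)$. Take $m$, $e$ and $\delta$ from Lemma~\ref{lem:bend}. Put $\Delta=G_t[m;e]$ and $\Omega=\sup_{\|s\|\le\delta}G_t[m;s]<\Delta/4$. For a subgradient $\mu$ at $m$, let
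\[
\bar G(s)=G_t(m+s)-G_t(m)-\mu(s)\ge0.
\]
Changing the sign of $e$ if necessary, we have $\bar G(e)\ge\Delta/2$. For $\|s\|\le\delta$,
\[
\bar G(s)\le\Omega,\qquad\bar G(s+2e)\ge2\bar G(e)-\bar G(-s)\ge\Delta-\Omega .
\]
Hence $x\mapsto\bar G(s+2xe)-x\Delta/2$ is strictly larger at $x=\pm1$ than at $x=0$. Set $e_t=2e$, $u_t=\mu(e_t)+\Delta/2$, $m_{t+1}=m$ and $\rho_{t+1}=\rho_t^{A+1}$. For $m'\in B(m_{t+1},\rho_{t+1})$, define
\[
G_{t+1}(m')=\min_{|x|\le1}\{G_t(m'+xe_t)-u_tx\}.
\]
This function is bounded and convex, and every minimizing $x$ lies in $(-1,1)$. Moreover $\|\theta_{m'}-\theta_m\|\le\delta$, so $e_t$ vanishes at $\theta_{m'}$. Thus $m'+xe_t$ has the same root as $m'$.

\emph{The number of steps.} Suppose $G_t$ is affine on $B(m_t,\rho_t/8)$. Let $m_\pm$ be $m_t$ plus or minus a constant vector of length $\rho_t/8$. By \eqref{eq:facts}, their roots are at least $\rho_t/C$ apart. Add to each of $m_\pm$ the multiples of $e_0,\dots,e_{t-1}$ that attain the nested minimum defining $G_t$. This leaves the roots unchanged. Since $G_t$ is affine between $m_-$ and $m_+$, the function $G_0$ is affine between the two resulting points. Hence $\rho_t\le C\varepsilon$.

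As $\rho_t=\rho_0^{(A+1)^t}$, the construction runs for $T\ge c_1\log\log(1/\varepsilon)$ steps. The constant $c_1$ does not depend on the loss.

\emph{Counting dimensions.} For $x\in[-1,1]^T$, let $m^x=m_T+\sum_{t<T}x_te_t$. Write $-P_{m^x}\ell(\eta)=\mu_0(\eta)+\mu(\eta)^\T x$, where $\mu_0$ and $\mu$ are now continuous functions on $E$. By construction, all minimizers of $G_0(m^x)-u^\T x$ lie in the open cube, where $u=(u_0,\dots,u_{T-1})$. By compactness, the same holds for every $u'$ in an open neighborhood $\mathcal U\subset\bbR^T$ of $u$. At such a minimizer, $u'$ is a subgradient of $x\mapsto G_0(m^x)$. By Danskin's theorem,
\begin{equation}\label{eq:hull}
u'\in\operatorname{conv}\{\mu(\eta):\eta\in\arg\min P_{m^x}\ell\}.
\end{equation}

In case (i), the risk minimizer in \eqref{eq:hull} is unique. It does not depend on which minimizing $x$ is used, because $G_0$ is affine between any two of them. Call it $\eta(u')$. This map has a closed graph and takes values in a compact set, so it is continuous. It is injective because $\mu\{\eta(u')\}=u'$. By invariance of domain, $T\le K$.

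In case (ii), \eqref{eq:hull} places $\mathcal U$ in a Lipschitz image of a subset of $E^{n_0}\times[0,1]^{n_0}$. Comparing Hausdorff dimensions gives $T\le n_0(K+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\Phi$, $Q_j$ and $\mu_j$ as in Section 2.2, for a small fixed $\zeta$. Average the points $\theta_{Q_j}$ using smooth weights supported within $\zeta$ of $\mu_j$ that sum to one on $\{P\Phi:P\in\cP_c\}$. Give any remaining weight to the center of $\Theta$. This defines a smooth map $\vt_0$ into $\Theta$ with $\|\vt_0(P\Phi)-\theta_P\|\le C\zeta$ on $\cP_c$.

Let $\mathsf N(\vt,m,J)$ be a smooth map into $\Theta$ that equals $\vt-J^{-1}m$ whenever the singular values of $J$ are at least $c/2$ and this point lies at least $c/2$ inside $\Theta$. For small $\zeta$, Newton's method for $P\psi$ started at $\vt_0(P\Phi)$ stays in this region. After $T$ steps its error is at most $2^{-2^T}$, uniformly over $\cP_c$.

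Let $\eta=(\eta_0,\dots,\eta_T)$, where $\eta_0$ has the dimension of $\Phi$ and the other blocks lie in $\bbR^{k+k^2}$. Set $\vt_0=\vt_0(\eta_0)$ and $\vt_t=\mathsf N(\vt_{t-1},\eta_t)$. Put $\Phi_0=\Phi$ and $\Phi_t=(\psi,\nabla\psi)(\vt_{t-1},y)$, and define
\[
\ell(\eta,y)=\sum_{t=0}^T\lambda^{-t}\bigl(\tfrac12\|\eta_t\|^2-\eta_t^\T\Phi_t\bigr),\qquad\Gamma(\eta)=\vt_T .
\]
Let $E$ be a centered cube whose half-width exceeds every coordinate of every $P\Phi_t$ in absolute value by at least one.

Each $P\Phi_t$ depends only on $\eta_0,\dots,\eta_{t-1}$, and its first two derivatives are bounded independently of $P$ and $\lambda$. In the variables $\lambda^{-t/2}\eta_t$, the Hessian of the risk is therefore $I+O(\lambda^{-1/2})$. So the risk is strictly convex for large $\lambda$. Moreover,
\[
\lambda^t\nabla_{\eta_t}P\ell=\eta_t-P\Phi_t+O(1/\lambda).
\]
The minimizer is thus interior and satisfies $\eta_t=P\Phi_t+O(1/\lambda)$. As $\lambda\to\infty$, the value of $\Gamma$ at the minimizer converges to the $T$th Newton iterate, uniformly over $\cP_c$. Choose the least $T$ with $2^{-2^T}\le\varepsilon/2$, and then take $\lambda$ large.
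\end{proof}

\end{document}
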